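\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\F}{\mathbf F}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\hyp}{m_{\mathrm{hyp}}}
\newcommand{\Hsg}{H_{\mathrm{sg}}}

\title{Hoeffding's Inequality for Markov Chains:\\ Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which Markov chains satisfy Hoeffding's inequality. The inequality holds for all bounded time-dependent functions if and only if the chain is exponentially strongly mixing, and its best constant equals the strong mixing time up to universal factors. The chain need not be irreducible, reversible, stationary or time-homogeneous. We then solve the same problem for every regular tail class between bounded and sub-Gaussian functions. In particular, the inequality holds for all sub-Gaussian functions if and only if a multi-step transition operator is hypercontractive. For a fixed bounded function along a stationary, possibly periodic, chain, the exact condition is a geometric drift toward every large set. We apply the results to generalization bounds and to stable linear systems.
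\end{abstract}

\section{Introduction}

In this paper, we characterize the Markov chains that obey Hoeffding's inequality. Let $X_0,X_1,\dots$ be random variables, let $f_0,f_1,\dots$ be bounded functions, and put $S_n=\sum_{j<n}(f_j(X_j)-\E f_j(X_j))$. The inequality in question is
\begin{equation}\label{eq:hoeff}
\P(|S_n|\ge n\epsilon)\le 2\exp\Big(-\frac{2(n\epsilon)^2}{H\sum_{j<n}\spn(f_j)^2}\Big).
\end{equation}
\citet{Hoe} proved it with $H=1$ for independent variables. When it holds for a dependent sample, $n/H$ plays the role of the sample size.

For Markov chains there are many sufficient conditions. One family of results uses convergence in total variation, through Doeblin's condition \citep{GO}, the mixing time \citep{CLLM,Pau}, or geometric ergodicity \citep{DMOV,DG,HLMV}. A second family uses a spectral gap in $L^2$ \citep{LP,Mia,FJS,Kac}. Neither family of hypotheses contains the other. \citet{DG} also proved a converse: among irreducible aperiodic chains, only the geometrically ergodic ones have sub-Gaussian concentration. This converse does not identify the constant. It also leaves out the non-irreducible chains, many of which satisfy \eqref{eq:hoeff}.

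\citet{CGSS} asked for one notion of ergodicity behind these results. For a class of functions $\F$, called the generator, with integral probability metric $\mathrm{IPM}_\F(\mu,\nu)=\sup_{f\in\F}|\mu(f)-\nu(f)|$, they proposed the generalized concentrability condition
\begin{equation}\label{eq:conc}
\Gamma_\F=\sup_x\sum_{k\ge1}\mathrm{IPM}_\F(P^k(x,\cdot),\pi)<\infty .
\end{equation}
It implies a Hoeffding bound for bounded members of $\F$. They pointed out that the supremum over $x$ is restrictive: for total variation it forces uniform ergodicity. They also left open the extension to unbounded sub-Gaussian functions and the relation to drift conditions. This leads to the question that we study: \emph{which property of a Markov chain is equivalent to Hoeffding's inequality, and what is the constant?}

For bounded functions the answer is Rosenblatt's strong mixing, the weakest of the classical mixing conditions. Let $\alpha(k)$ be the strong mixing coefficient and let $\tau\ge1$ be the least number with $2\alpha(k)\le e^{-k/\tau}$ for all $k\ge1$. We prove that for every Markov chain the best constant $H\ge 1$, in the exponential moment form of \eqref{eq:hoeff}, satisfies
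\[
\tau/200\;\le\; H\;\le\; 80\,\tau .
\]
Under exponential strong mixing alone, the best previous bound known to us is that of \citet{MPR}. It applies to general sequences and has exponent of order $n\epsilon^2/(1+\epsilon\log n\log\log n)$. For Markov chains we remove both logarithms.

The difficulty is that strong mixing bounds the $L^1$ norm of a conditional expectation by the $L^2$ norm of its argument. Such a bound cannot be iterated as a spectral gap can, and without irreducibility there are no regeneration times. We recover the lost integrability from positivity. The part of a conditional exponential moment above height $t$ is estimated by looking about $\tau\log t$ steps ahead. Using a different lag at each height closes an induction in $L^2$.

Section~\ref{sec:over} introduces the coefficients. Section~\ref{sec:main} states the main results, which are proved in the Appendix. Section~\ref{sec:comp} compares them with earlier work, and Section~\ref{sec:app} gives applications.

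\begin{table}[t]\centering
\begin{tabular}{|l|l|l|}\hline
\textbf{Functions}&\textbf{Necessary and sufficient condition}&\textbf{Result}\\\hline
Bounded&Exponential strong mixing&Theorem~\ref{thm:main}\\\hline
Bounded monotone, monotone chain&Exponential mixing of upper sets&Theorem~\ref{thm:main}\\\hline
Bounded, time-independent&Drift toward every large set&Theorem~\ref{thm:indep}\\\hline
Tail profile $\psi$&Tail mixing at rate $\psi$&Theorem~\ref{thm:tail}\\\hline
Sub-Gaussian&Hypercontractivity&Theorem~\ref{thm:hyp}\\\hline
\end{tabular}
\caption{Characterizations of Hoeffding's inequality. In each row the best constant is determined up to universal factors.}
\end{table}

\subsection{Contributions}
\begin{enumerate}
\item \textit{Equivalence with Strong Mixing.} Theorem~\ref{thm:main} shows that three properties are quantitatively equivalent: Hoeffding's inequality, exponential strong mixing, and an exponential bound on the probability of avoiding a moving target. The theorem also covers monotone chains that converge only in the Kolmogorov metric. To our knowledge the two-sided comparison is new even on finite state spaces.
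\item \textit{Unbounded Functions.} Theorem~\ref{thm:tail} gives the corresponding equivalence for each tail class. Theorem~\ref{thm:hyp} identifies the sub-Gaussian case with hypercontractivity, which answers the question of \citet{CGSS} on unbounded functions.
\item \textit{Drift without Small Sets.} Theorem~\ref{thm:indep} characterizes the time-independent inequality by a drift condition alone.
\end{enumerate}

\subsection{Notations}
Let $(X_j)_{j\ge0}$ be a Markov chain on a measurable space $\X$, with arbitrary initial law and transition kernels $P_j$. All sets and functions are measurable. We write $\E_i$ for conditional expectation given $X_0,\dots,X_i$. Thus $\E_i g(X_{j})=(P_i\cdots P_{j-1}g)(X_i)$ for $j>i$. We often identify a function attached to time $j$ with its value at $X_j$, and $\|\cdot\|_p$ is the norm of $L^p(\P)$. The chain is \emph{stationary} if $P_j=P$ for all $j$ and $X_0$ has an invariant law $\pi$. We put $\spn(f)=\sup f-\inf f$ and $x_+=\max(x,0)$. The letter $C$ denotes universal constants, and $\inf\emptyset=\infty$.

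\section{Overview of Mixing Coefficients}\label{sec:over}

\subsection{Definitions and Properties}
To treat total variation and the Kolmogorov metric together, we fix a partial order on $\X$. We assume that the chain is \emph{monotone}: each $P_j$ maps bounded increasing functions to increasing functions. The generator $\F$ consists of the increasing functions $\X\to[0,1]$. A set is \emph{upper} if its indicator is increasing, and \emph{lower} if its complement is upper.

The principal case is the \emph{trivial order}, in which distinct points are incomparable. Then every function is increasing, every set is both upper and lower, and \emph{every Markov chain is monotone}.

\begin{definition}[Mixing time]
For $k\ge1$ let
\[
a(k)=\sup_{i\ge0}\ \sup_{f\in\F}\ \big\|\E_if(X_{i+k})-\E f(X_{i+k})\big\|_1 .
\]
The \emph{mixing time} $\tau$ is the infimum of the $t\ge1$ such that $a(k)\le e^{-k/t}$ for all $k\ge 1$.
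\end{definition}

\begin{definition}[Sojourn time]
The \emph{sojourn time} $T$ is the infimum of the $t\ge1$ such that
\[
\P(X_j\in A_j\text{ for }i\le j<i+m)\le e^{-m/t}
\]
for all $i\ge0$, $m\ge1$ and all sets with $\P(X_j\in A_j)\le3/4$ that are all upper or all lower.
\end{definition}

We use two elementary facts. The second is a form of the covariance inequality of \citet{Ibr}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item If $a(k)\le Re^{-k/s}$ for all $k\ge 1$, where $R,s\ge1$, then $\tau\le s\log_2(2R)$.
\item If $g\ge0$ is increasing and $G=g(X_{i+k})\in L^2$, then $\|\E_iG-\E G\|_1\le\sqrt{2a(k)}\,\|G\|_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) We always have $a(k)\le1/2$. With $w=1/\log_2(2R)$, this gives $a(k)\le 2^{w-1}(Re^{-k/s})^w=e^{-kw/s}$.

2) For $s>0$ write $G=\min(G,s)+(G-s)_+$. The first part contributes at most $s\,a(k)$. The second contributes at most $2\E(G-s)_+\le\E G^2/(2s)$. Optimize over $s$.
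\end{proof}

\subsection{Connections with Classical Coefficients and IPM}
For the trivial order, $\mathrm{IPM}_\F$ is total variation and $a(k)=2\alpha(k)$, where
\[
\alpha(k)=\sup_{i,A,B}\big|\P(X_i\in A,X_{i+k}\in B)-\P(X_i\in A)\P(X_{i+k}\in B)\big|.
\]
By the Markov property this is the usual strong mixing coefficient between past and future \citep{Bra}. For the usual order on $\mathbb R$, $\mathrm{IPM}_\F$ is the Kolmogorov metric and $a(k)$ is the weaker coefficient studied by \citet{DP}.

For a stationary chain, $a(k)\le\int\mathrm{IPM}_\F(P^k(x,\cdot),\pi)\,\pi(dx)$. Compared with \eqref{eq:conc}, the starting point is averaged, and the witness function is chosen before the starting point is drawn.

\section{Main Results}\label{sec:main}

\subsection{Hoeffding's Inequality for Bounded Functions}
The \emph{Hoeffding constant} $H$ is the infimum of the $t\ge1$ such that
\begin{equation}\label{eq:H}
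\log\E e^{\theta S_n}\le\frac{t\theta^2}{8}\sum_{j<n}\spn(f_j)^2
\end{equation}
for all $n$, all real $\theta$ and all bounded increasing $f_j$. Chernoff's method turns \eqref{eq:H} into \eqref{eq:hoeff}. Conversely, \eqref{eq:hoeff} for all $\epsilon$ implies \eqref{eq:H} with the loss of a universal factor \citep[Section 2.3]{BLM}.

\begin{theorem}[Time-dependent case]\label{thm:main}
For every Markov chain with the trivial order, and more generally for every monotone chain,
\[
H\le80\,\tau,\qquad \tau\le25\,T,\qquad T\le8H .
\]
In particular, the three constants are finite simultaneously, and for all $\epsilon>0$ and bounded increasing $f_j$,
\[
\P(|S_n|\ge n\epsilon)\le2\exp\Big(-\frac{(n\epsilon)^2}{40\,\tau\sum_{j<n}\spn(f_j)^2}\Big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{remark}
The mixing time depends only on the laws of the pairs $(X_i,X_j)$. The sojourn time concerns only the most extreme deviation, in which consecutive samples all miss their targets. Either one controls the deviations of all weighted sums at all scales.
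\end{remark}

Some structure on the generator is needed. For a general class, averaged convergence at an exponential rate does not suffice.

\begin{example}\label{ex:gen}
Divide time into blocks and give each block an independent fair sign. With probability $1/2$ a block copies the length of its predecessor. Otherwise it draws the length $m\ge1$ with probability $2^{-m}$. The length, remaining time and sign form a Markov chain, which we take stationary. Let $f$ be the sign. Then $\pi(|P^kf|)=\frac12\sum_m(m-k)_+2^{-m}=2^{-k}$. However, with probability at least $8^{-m}$ the chain begins with $m$ complete positive blocks of length $m$. So $\P(S_n=n)\ge8^{-\sqrt n}$ for $n=m^2$, and Hoeffding's inequality fails for the generator $\{f\}$.
\end{example}

From now until the end of Section~\ref{sec:main}, the order is trivial. If all $f_j$ are equal, mixing is no longer necessary, as periodic chains show. For a stationary chain, define $H^\circ$ as $H$ but with $f_0=f_1=\cdots$. Let $D$ be the infimum of the $t\ge1$ for which every set $B$ with $\pi(B)\ge1/2$ admits $V:\X\to[1,\infty]$ with
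\begin{equation}\label{eq:drift}
\pi(V)\le2,\qquad PV\le e^{-1/t}\,V\quad\text{on }\X\setminus B .
\end{equation}

\begin{theorem}[Time-independent case]\label{thm:indep}
For every stationary Markov chain, $D/4\le H^\circ\le CD$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:indep}.\end{proof}

\subsection{Hoeffding's Inequality for Unbounded Functions}
A \emph{tail profile} is a nondecreasing function $\psi:[0,\infty)\to[1,\infty)$ such that $\psi=1$ on $[0,1]$ and $\psi(L)/L$ is nonincreasing on $[1,\infty)$. Following the terminology of \citet{CGSS}, the \emph{minimal stretch} of an integrable $f_j(X_j)$ is
\[
M_j=\inf\Big\{c>0:\ \P\big(|f_j(X_j)-\E f_j(X_j)|>c\sqrt{\psi(L)}\big)\le e^{-L}\text{ for all }L\ge1\Big\}.
\]
The profile $\psi\equiv1$ describes bounded functions. The profile $\max(1,L)^{2/p}$ describes tails of order $\exp(-x^p)$ for $p\ge2$. Tails heavier than Gaussian already violate a sub-Gaussian bound at $n=1$.

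\begin{definition}
Each of the following constants is the infimum of the $t\ge1$ with the stated property.
\begin{itemize}
\item $H_\psi$: for all $n$ and all $f_j$ of finite stretch, $\log\E e^{S_n}\le t\sum_{j<n}M_j^2$.
\item $T_\psi$: for all $i\ge 0$, $m\ge1$, $L\ge\log(4/3)$ and all sets with $\P(X_j\in A_j)\le e^{-L}$,
\[
\P(X_j\in A_j\text{ for }i\le j<i+m)\le e^{-m\psi(L)/t}.
\]
\item $\tau_\psi$: for all $i\ge0$, $k\ge1$, $L\ge0$ and all $G=g(X_{i+k})\ge0$ with $\E G=1$,
\begin{equation}\label{eq:tailmix}
\E\big(\E_iG-e^L\big)_+\le\|G\|_2\;e^{-k\psi(L)/t}.
\end{equation}
\end{itemize}
\end{definition}

We call \eqref{eq:tailmix} \emph{tail mixing}. At $L=0$ it amounts to exponential strong mixing. For larger $L$ it requires the mass above height $e^L$ to disappear $\psi(L)$ times faster.

\begin{theorem}[General tails]\label{thm:tail}
For every Markov chain and every tail profile,
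\[
H_\psi\le C\tau_\psi,\qquad\tau_\psi\le50\,T_\psi,\qquad T_\psi\le64H_\psi .
\]
The constant $C$ depends neither on the chain nor on $\psi$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:tail}.\end{proof}

\subsection{Relation to Hypercontractivity}
A random variable $Y$ is $\sigma$-sub-Gaussian if $\log\E e^{\theta(Y-\E Y)}\le\theta^2\sigma^2/2$ for all real $\theta$. Let $\Hsg$ be the infimum of the $t\ge1$ such that $\log\E e^{S_n}\le\frac t2\sum_{j<n}\sigma_j^2$ whenever each $f_j(X_j)$ is $\sigma_j$-sub-Gaussian. Define the \emph{hypercontractivity time}
\[
\hyp=\inf\big\{m\ge1:\ \|\E_ig(X_{i+m})\|_4\le\|g(X_{i+m})\|_2\text{ for all }i\text{ and }g\big\}.
\]
For a stationary chain it is the least $m$ with $\|P^m\|_{L^2(\pi)\to L^4(\pi)}\le1$.

\begin{theorem}[Sub-Gaussian case]\label{thm:hyp}
For every Markov chain, $\Hsg\le4\,\hyp\le C\Hsg$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:hyp}.\end{proof}

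The first inequality is the classical iteration of hypercontractivity \citep{GRS}. \citet{Wu} gives related bounds in continuous time under a logarithmic Sobolev inequality. The new part is the second inequality.

\begin{remark}
Take a stationary chain on a Polish space such that $\pi$ has no atoms and $P(x,\{x\})\ge p>0$ on a set of positive measure. This set has subsets $A$ of arbitrarily small positive measure, and the chain stays in $A$ for $m$ steps with probability at least $\pi(A)p^m$. Letting $m\to\infty$ gives $\psi(L)\le T_\psi\log(1/p)$ for all $L$ when $T_\psi<\infty$. Hence $H_\psi=\infty$ for every unbounded profile. This applies to Metropolis chains that reject with positive probability, even when \eqref{eq:conc} holds in total variation. \citet[Remark 3]{DG} gave an earlier example of failure for unbounded functions.
\end{remark}

\section{Comparison to Existing Results}\label{sec:comp}

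We now bound our constants under the usual hypotheses. Our numerical factors are not optimized, and several of the cited results have better ones in their own settings.

\subsection{Ergodic Chains}
\subsubsection{Convergence in total variation}
Suppose $\|P^m(x,\cdot)-P^m(y,\cdot)\|_{\rm TV}\le1-\lambda$ for all $x,y$, as under Doeblin's condition. For any initial law, $a(k)\le\frac12(1-\lambda)^{\lfloor k/m\rfloor}\le2e^{-\lambda k/m}$. Lemma~\ref{lem:basic} gives $\tau\le2m/\lambda$. If \eqref{eq:conc} holds in total variation, we may take $\lambda=1/2$ and $m=\max(1,\lceil4\Gamma_\F\rceil)$, because its summands decrease in $k$. Thus $H\le C(1+\Gamma_\F)$. The bounds of \citet{GO} and \citet{CGSS} are quadratic in these parameters. The linear order agrees with \citet{CLLM} and \citet{Pau}.

\subsubsection{Convergence in $V$-norm}
Suppose $\|P^k(x,\cdot)-\pi\|_{\rm TV}\le V(x)\rho^k$ with $V\ge1$ and $\rho<1$, and let $R=\sup_i\E V(X_i)$. Then $a(k)\le2R\rho^k$, so
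\[
H\le\frac{80\log_2(4R)}{1-\rho}.
\]
This recovers the additive case of \citet{DG} and \citet{HLMV}, with a constant that involves no small set or return time. Those papers also treat non-additive functionals, which we do not.

\subsubsection{Convergence in $L^2(\pi)$}
Suppose the chain is stationary and $P^m$ has norm $\lambda<1$ on the centered functions of $L^2(\pi)$. Then $a(k)\le\frac12\lambda^{\lfloor k/m\rfloor}$, so $\tau\le2m/(1-\lambda)$. For $m=1$ this is the theorem of \citet{FJS} up to a universal factor.

This hypothesis and geometric ergodicity are incomparable, as two standard examples show. First, let a chain at state $0$ choose $\ell\ge0$ with probability $2^{-\ell-1}$, walk through $\ell$ states reserved for that choice, and return to $0$. It is geometrically ergodic, but $\lambda=1$ for every $m$. Second, take countably many independent copies of a Gaussian autoregression with coefficient $1/2$. Here $\lambda=1/2$ for $m=1$, but every $P^k(x,\cdot)$ is singular to $\pi$. Both chains have $\tau<\infty$, and by Theorem~\ref{thm:main} this is exactly the property they need to share.

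\subsection{Non-Ergodic Chains}
\subsubsection{Convergence in weak metrics}
\citet{CGSS} motivate weak metrics by the chain $X_{j+1}=(X_j+\xi_j)/10$ on $[0,1)$, where the $\xi_j$ are independent uniform digits. It is monotone for the usual order. A telescoping sum gives $\spn(P^kf)\le10^{-k}$ for $f\in\F$, so $\tau=1$. Hence Hoeffding's inequality holds for monotone functions, and by Cauchy--Schwarz for functions of bounded variation (compare \citealp{DP}). For the trivial order the stationary chain has $a(k)=1/2$, since $X_i$ is a function of $X_{i+k}$. So the inequality fails for the class of all bounded functions.

Our results do not contain the Wasserstein bounds of \citet{SS} and \citet{CGSS} on general metric spaces.

\subsubsection{Periodic chains}
\citet{Mou} and \citet{LL} allow periodicity, and \citet{HL} and \citet{Zhu} treat time-independent functions under an iterated Poincar\'e inequality. Theorem~\ref{thm:indep} gives the exact condition in this setting. For reversible processes, the links between concentration, the spectral gap and hitting times are known \citep{AB,GLWY,CGZ,Her}. Theorem~\ref{thm:indep} shows that the link between concentration and hitting times survives without reversibility, where there may be no spectral gap.

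\section{Applications}\label{sec:app}

\subsection{Generalization Error Bound for Markovian Samples}
Let the chain be stationary and let $\ell(x,w)$ be a jointly measurable loss with parameter $w\in\mathcal W$. Write $R(w)=\pi(\ell(\cdot,w))$ and $\hat R(w)=n^{-1}\sum_{j<n}\ell(X_j,w)$. Put $v=10\tau$ if $\ell$ takes values in $[0,1]$. Put $v=2\hyp\sigma^2$ if instead each $\ell(X_0,w)$ is $\sigma$-sub-Gaussian.

\begin{corollary}
Fix a probability measure $\nu$ on $\mathcal W$, $\eta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every probability measure $\rho$ on $\mathcal W$ with $\mathrm{KL}(\rho\|\nu)<\infty$ satisfies
\[
\int(R-\hat R)\,d\rho\le\frac{\mathrm{KL}(\rho\|\nu)+\log(1/\delta)}{\eta}+\frac{v\eta}{n}.
\]
\end{corollary}
\begin{proof}
Theorems~\ref{thm:main} and~\ref{thm:hyp} give $\E e^{\eta(R(w)-\hat R(w))}\le e^{v\eta^2/n}$ for each $w$. The rest is the standard argument \citep{Cat}: integrate against $\nu$, apply Markov's inequality, and use the variational formula for relative entropy.
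\end{proof}
For bounded losses this is the bound for independent data with $n$ replaced by $n/(80\tau)$. It has no factor $\log n$ of the kind produced by blocking.

\subsection{Stable Linear Systems}
Let $X_{j+1}=AX_j+\xi_j$ in $\mathbb R^d$, where $A$ has spectral radius less than one and the $\xi_j$ are i.i.d.\ centered Gaussian vectors. Suppose the chain is stationary with invertible covariance $\Sigma$. Unless $A$ is nilpotent, the supremum in \eqref{eq:conc} is infinite for both total variation and the Wasserstein metric.

\begin{corollary}
Let $m_*$ be the least $m\ge 1$ with $\|\Sigma^{-1/2}A^m\Sigma^{1/2}\|_{\rm op}\le1/\sqrt3$. Then $m_*/C\le\Hsg\le4m_*$.
\end{corollary}
\begin{proof}
Let $Y,Z$ be jointly Gaussian standard vectors with cross-covariance $K$. By \citet{Nel}, the map $g\mapsto\E[g(Z)\mid Y]$ is a contraction from $L^2$ to $L^4$ if and only if $\|K\|_{\rm op}\le1/\sqrt3$. Taking $Y=\Sigma^{-1/2}X_i$ and $Z=\Sigma^{-1/2}X_{i+m}$ gives $\hyp=m_*$. Apply Theorem~\ref{thm:hyp}.
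\end{proof}
The bounds do not depend on the dimension, and the functions need not be continuous.

\section{Conclusion}
We have characterized Hoeffding's inequality for Markov chains, together with its constant, for bounded functions and for all tail profiles up to the sub-Gaussian one. Some questions remain.
\begin{itemize}
\item What is the exact condition for Lipschitz functions on a general metric space? Example~\ref{ex:gen} shows that Theorem~\ref{thm:main} does not extend verbatim to every generator.
\item Which non-irreducible chains satisfy the bounded differences inequality?
\item What is the best constant in $H\le C\tau$?
\end{itemize}

\appendix
\section{Proofs of Section~\ref{sec:main}}

We begin with three tools. First, if a nonnegative integer variable $\sigma$ satisfies $\P(\sigma\ge m)\le e^{-m/t}$ for all $m\ge 1$, then it is stochastically smaller than an exponential variable of mean $t$. Hence, for $0\le\gamma<1/t$,
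\begin{equation}\label{eq:exp}
\E e^{\gamma\sigma}\le\frac1{1-\gamma t},\qquad \E[\sigma e^{\gamma\sigma}]\le\frac t{(1-\gamma t)^2}.
\end{equation}
Second, a constant in front of a sub-Gaussian bound can be absorbed.

\begin{lemma}\label{lem:pref}
If $\E Y=0$ and $\E e^{\theta Y}\le Ke^{v\theta^2}$ for all real $\theta$, where $K\ge1$ and $v>0$, then $\E e^{\theta Y}\le e^{6Kv\theta^2}$ for all real $\theta$.
\end{lemma}
\begin{proof}
By scaling, take $v=1$. The claim is clear for $|\theta|\ge1$. For $|\theta|\le1$ use $e^{\theta Y}\le1+\theta Y+\theta^2e^{|Y|}$ and $\E e^{|Y|}\le2eK$.
\end{proof}

Third, we use the backward Feynman--Kac recursion \citep{DM}, normalized under the law of the chain itself. Let $F_j$ be a function of $X_j$, with $F_j=0$ for $j\ge n$. Put $u_j=1$ for $j\ge n-1$, and define by descending induction
\[
\lambda_j=\log\E[e^{F_j}u_j],\qquad h_j=e^{F_j-\lambda_j},\qquad u_{j-1}=\E_{j-1}[h_ju_j].
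\]
As long as the $\lambda_j$ are finite, $u_j$ is a nonnegative function of $X_j$ and $\E u_j=\E[h_ju_j]=1$. The tower property gives
\begin{align}
u_i&=\E_i[h_{i+1}\cdots h_{i+k}\,u_{i+k}],\label{eq:R1}\\
u_i-1&=\sum_{k\ge1}\E_iY_{i+k},\qquad\text{where } Y_j=(h_j-1)u_j\text{ and }\E Y_j=0,\label{eq:R2}\\
\log\E e^{\sum_jF_j}&=\sum_j\lambda_j.\label{eq:R3}
\end{align}
The sum in \eqref{eq:R2} is finite, and it telescopes because $\E_iY_j=\E_iu_{j-1}-\E_iu_j$ for $j>i$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Proof that $H\le80\tau$.}
Assume $\tau<\infty$. Reversing the order preserves the monotonicity of the chain and the coefficients $a(k)$. It therefore suffices to take $\theta=1$ and centered increasing $f_j$, and to show that
\[
\log\E e^{\sum_j f_j}\le10\tau\sum_jc_j^2,\qquad c_j=\spn(f_j).
\]
Put $r=1/(10\tau)$. If $c_j>r$, then $f_j\le c_j\le10\tau c_j^2$, so that term may be discarded, as in \citet{DG}. We thus assume $c_j\le r$ for all $j$, and run the recursion with $F_j=f_j$.

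Since $\E u_j=1$, the number $\lambda_j$ lies between $\inf f_j$ and $\sup f_j$. Hence $e^{-c_j}\le h_j\le e^{c_j}$. By monotonicity of the chain, every $u_j$ is a bounded increasing function of $X_j$.

\emph{Step 1: $\|u_i\|_2\le2$ for all $i$.} This holds for $i\ge n-1$. Suppose it holds at all times after $i$. For $t\ge1$ let $k=\lfloor10\tau\log t\rfloor$, so that $e^{rk}\le t$. If $k\ge1$, then \eqref{eq:R1} gives $u_i\le t\,\E_iu_{i+k}$. By Lemma~\ref{lem:basic} and the induction hypothesis,
\[
\E(u_i-t)_+\le t\,\E(\E_iu_{i+k}-1)_+=\frac t2\|\E_iu_{i+k}-1\|_1\le\sqrt2\,t\,e^{-k/(2\tau)} .
\]
The resulting bound also holds for $k=0$, since $\E u_i=1$. As $k\ge10\tau\log t-1$ and $\tau\ge1$, we obtain $\E(u_i-t)_+\le\sqrt{2e}\,t^{-4}$ for all $t\ge1$. Therefore
\[
\E u_i^2=2\int_0^\infty\E(u_i-t)_+\,dt\le2+\tfrac23\sqrt{2e}<4 .
\]

\emph{Step 2: $u_i$ is close to one.} Let $m_j=\inf h_j\in[e^{-c_j},1]$. Then $Y_j=(h_j-m_j)u_j-(1-m_j)u_j$ is a difference of two nonnegative increasing functions. By Step 1, their $L^2$ norms sum to at most $2(e^{c_j}-1)+2(1-e^{-c_j})=4\sinh c_j$. Since $c_j\le1/10$, equation \eqref{eq:R2} and Lemma~\ref{lem:basic} give
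\[
\|u_i-1\|_1\le6\sum_{k\ge1}c_{i+k}\,e^{-k/(2\tau)} .
\]

\emph{Step 3: summation.} Hoeffding's lemma gives $\E e^{f_i}\le e^{c_i^2/8}$. Moreover $u_i-1$ is centered and $\spn(e^{f_i})\le e^{c_i}-1\le\frac43c_i$. Hence
\[
e^{\lambda_i}=\E e^{f_i}+\E[e^{f_i}(u_i-1)]\le e^{c_i^2/8}+\tfrac23c_i\|u_i-1\|_1 .
\]
It follows that $\lambda_i\le c_i^2/8+4\sum_{k\ge1}c_ic_{i+k}e^{-k/(2\tau)}$. We have $\sum_ic_ic_{i+k}\le\sum_ic_i^2$ and $\sum_{k\ge1}e^{-k/(2\tau)}\le2\tau$. So $\sum_i\lambda_i\le(\frac18+8\tau)\sum_ic_i^2$, and \eqref{eq:R3} completes the proof.

\paragraph{Proof that $\tau\le25T$.}
Assume $T<\infty$. Fix $n$ and $f\in\F$. For $j\le n$ let $N_j=\E_jf(X_n)-\E f(X_n)$ and $v_j=\E N_j^2$. Then $(N_j)$ is a centered martingale, $|N_j|\le1$, and $N_j$ is an increasing function of $X_j$. Put
\[
\gamma=\frac1{4T},\qquad K=\max_{j\le n}v_je^{\gamma(n-j)} .
\]
By Cantelli's inequality, $\P(N_j>\sqrt{v_j/3})\le3/4$, and this event says that $X_j$ lies in an upper set. Fix $i\le n$. Let $\sigma$ be the first $j\in[i,n-1]$ with $N_j\le\sqrt{v_j/3}$, and let $\sigma=n$ if there is none. By the definition of $T$, we have $\P(\sigma-i\ge m)\le e^{-m/T}$. So $\E e^{\gamma(\sigma-i)}\le4/3$ by \eqref{eq:exp}. Optional stopping for the submartingale $(N_j)_+^2$ gives
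\[
\E(N_i)_+^2\le\E(N_\sigma)_+^2\le\tfrac13\E v_\sigma+\P(\sigma=n)\le\big(\tfrac49K+1\big)e^{-\gamma(n-i)} .
\]
The same argument with lower sets bounds $\E(-N_i)_+^2$. Adding the two bounds and maximizing over $i$ yields $K\le\frac89K+2$, so $K\le18$. Thus $a(k)\le\sqrt{18}\,e^{-k/(8T)}$. Lemma~\ref{lem:basic} gives $\tau\le8T\log_2(2\sqrt{18})\le25T$.

\paragraph{Proof that $T\le8H$.}
If all $m$ events $\{X_j\in A_j\}$ occur, the centered sum of their indicators is at least $m/4$. By \eqref{eq:H} and Chernoff's method, this has probability at most $\exp(-2(m/4)^2/(Hm))=e^{-m/(8H)}$. For lower sets, apply \eqref{eq:H} to the complements with $\theta<0$. \qed

\subsection{Proof of Theorem~\ref{thm:indep}}\label{app:indep}

Let $\sigma_B=\inf\{j\ge0:X_j\in B\}$, and write $\E^x$ for expectation given $X_0=x$.

If $\pi(B)\ge1/2$, Chernoff's method gives $\P(\sigma_B\ge m)\le e^{-m/(2H^\circ)}$. By \eqref{eq:exp}, the function $V(x)=\E^xe^{\sigma_B/(4H^\circ)}$ satisfies \eqref{eq:drift} with $t=4H^\circ$. So $D\le4H^\circ$.

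Conversely, let $t$ be admissible in the definition of $D$, and put $\kappa=2t$. Iterating \eqref{eq:drift} shows that, whenever $\pi(B)\ge1/2$ and $m\ge1$,
\begin{equation}\label{eq:hit}
\P(\sigma_B\ge m)\le\min(\tfrac12,\,2e^{-m/t})\le e^{-m/\kappa}.
\end{equation}
Let $\pi(f)=0$ and $|f|\le c$, where $0<c\le1/(16\kappa)$. Put $\lambda=16\kappa c^2\le c$ and $h=e^{f-\lambda}\in[e^{-2c},e^c]$. For $N\ge1$, iterate the map $u\mapsto\min(N,1+hPu)$ starting from zero. The iterates increase to a function $u$ with
\[
u=\min(N,1+hPu),\qquad1\le u\le N .
\]
Let $q$ be a median of $u$ under $\pi$, so that $q\le2\pi(u)$. Let $\sigma$ and $\sigma'$ be the hitting times of $\{u\le q\}$ and $\{u\ge q\}$. Both satisfy \eqref{eq:hit}. We have $u\le1+e^cPu$ everywhere. On $\{u<q\}$ we have $u<N$, and hence $u\ge e^{-2c}Pu$. Iterating up to the hitting times and using dominated convergence, we get for $\pi$-almost every $x$
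\[
q\,\E^xe^{-2c\sigma'}\le u(x)\le\E^x[(\sigma+q)e^{c\sigma}].
\]
By \eqref{eq:exp},
\[
\pi(|u-q|)\le\E[\sigma e^{c\sigma}]+q\,\E[e^{c\sigma}-1]+2cq\,\E\sigma'\le4\kappa+8c\kappa\,\pi(u).
\]
On the other hand, $Pu\ge(u-1)/h\ge(u-1)(1+\lambda-f)$. Integrating against $\pi$ and using $\pi(f)=0$ gives
\[
\lambda\pi(u)\le1+\lambda+\pi(f(u-q))\le1+\lambda+4c\kappa+\tfrac\lambda2\pi(u).
\]
Hence $\pi(u)\le3/\lambda$. Write $Z_n(f)=\E\exp\sum_{j<n}f(X_j)$. For each $l$ and all large $N$, we have $u\ge\sum_{n<l}(hP)^n1$. Therefore
\[
\sum_{n\ge0}e^{-\lambda n}Z_n(f)\le3/\lambda ,
\]
and the same holds for $-f$.

By Cauchy--Schwarz and stationarity, $Z_n(f/2)\le\sqrt{Z_{n+l}(f)Z_l(-f)}$ for all $l\ge0$. Multiply by $e^{-\lambda l}$, sum over $l$, and apply Cauchy--Schwarz again. This gives
\[
Z_n(f/2)\le(1-e^{-\lambda})\,e^{\lambda n/2}\cdot\frac3\lambda\le3e^{8\kappa c^2n}.
\]
Thus $Z_n(f)\le3e^{32\kappa c^2n}$ for centered $f$ with $|f|\le c\le1/(32\kappa)$. For larger $c$ the same bound follows from $Z_n(f)\le e^{cn}$. Applying it to all multiples of $f$ and using Lemma~\ref{lem:pref} gives $H^\circ\le C\kappa$. \qed

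\subsection{Proof of Theorem~\ref{thm:tail}}\label{app:tail}

\paragraph{Proof that $T_\psi\le64H_\psi$.}
An indicator of an event of probability $p\le e^{-L}$ has stretch at most $\psi(L)^{-1/2}$. This is clear for $L\le1$. For $L>1$, consider the threshold $\sqrt{\psi(L')/\psi(L)}$ at level $L'\ge1$. If $L'\ge L$, it is at least one and is never exceeded. If $L'<L$, it is at least $L^{-1/2}\ge p$, so it is exceeded only on the event itself, which has probability at most $e^{-L'}$.

For $m$ such events with $L\ge\log(4/3)$, the centered sum $S$ of the indicators satisfies $\log\E e^{\theta S}\le H_\psi\theta^2m/\psi(L)$. If all the events occur, then $S\ge m/4$. Chernoff's method bounds this probability by $e^{-m\psi(L)/(64H_\psi)}$.

\paragraph{Proof that $\tau_\psi\le50T_\psi$.}
Let $G$ be as in \eqref{eq:tailmix}. Theorem~\ref{thm:main} gives $\tau\le25T\le25T_\psi$. For $L\le1$, Lemma~\ref{lem:basic} bounds the left side of \eqref{eq:tailmix} by $\|G\|_2e^{-k/(2\tau)}$, as required.

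For $L>1$, consider the martingale $N_j=\E_jG$. It is a function of $X_j$, and $\P(N_j>e^L)\le e^{-L}$ by Markov's inequality. Let $\sigma$ be the first $j\in[i,i+k-1]$ with $N_j\le e^L$, and let $\sigma=i+k$ if there is none. Optional stopping and Cauchy--Schwarz give
\[
\E(N_i-e^L)_+\le\E(N_\sigma-e^L)_+\le\E[G;\,\sigma=i+k]\le\|G\|_2\,e^{-k\psi(L)/(2T_\psi)} .
\]

\paragraph{Proof that $H_\psi\le C\tau_\psi$.}
Write $s=\tau_\psi<\infty$. Taking $L=0$ in \eqref{eq:tailmix}, and treating positive and negative parts separately, we see that every centered function $Y$ of $X_{i+k}$ satisfies
\begin{equation}\label{eq:L1}
\|\E_iY\|_1\le4e^{-k/s}\|Y\|_2 .
\end{equation}

\emph{Step 1: reduction to small functions.} Let the $f_j$ be centered. Put $g_j=\max(1,f_j^2/M_j^2)$. If $M_j=0$, which we arrange for $j\ge n$, put $g_j=1$. Then $\P(g_j>\psi(L))\le e^{-L}$ for $L\ge1$. For $y\ge0$ we have $\psi(L+y)\le\psi(L)(L+y)/L$, so $\P(Lg_j/\psi(L)>L+y)\le e^{-y}$. Hence $\E\exp(Lg_j/(2\psi(L)))\le2e^{L/2}\le e^{2L}$. By Jensen's inequality,
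\begin{equation}\label{eq:g}
\log\E e^{\theta g_j}\le4\theta\psi(L)\qquad\text{for }L\ge1\text{ and }0\le\theta\le\frac L{2\psi(L)} .
\end{equation}
In particular, $\E e^{g_j/2}\le e^2$ and $\E g_j\le4$.

Let $r=\varepsilon/s$, where $\varepsilon\le1/16$ is a universal constant fixed below. Put $b_j=\min(M_j,r)$ and
\[
F_j=\begin{cases}f_j&\text{if }M_j\le r,\\ rg_j&\text{if }M_j>r.\end{cases}
\]
Then $|F_j|\le b_jg_j$. If $M_j>r$, then $f_j\le M_j\sqrt{g_j}\le F_j+M_j^2/(4r)$ and $\E F_j\le4r\le4M_j^2/r$. So in all cases
\begin{equation}\label{eq:red}
f_j\le F_j-\E F_j+5M_j^2/r .
\end{equation}
From $|F_j|\le b_jg_j\le g_j/16$ and $\E e^{g_j/2}\le e^2$ we also get
\begin{equation}\label{eq:mom}
\|F_j\|_4+\|e^{F_j}-1\|_4\le Cb_j,\qquad\E e^{F_j}-1\le\E F_j+Cb_j^2 ,
\end{equation}
with $C$ independent of $\varepsilon$.

\emph{Step 2: $\|u_i\|_4\le7$ for all $i$.} Run the recursion with these $F_j$. Suppose the bound holds at all times $j>i$. For these times, Jensen's inequality and $\log x\le x-1$ give $\E[F_ju_j]\le\lambda_j\le\E[(e^{F_j}-1)u_j]$. By \eqref{eq:mom},
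\begin{equation}\label{eq:lam}
|\lambda_j|\le C_1b_j,
\end{equation}
where $C_1$ is universal and independent of $\varepsilon$. In particular $u_i$ is well defined. We fix $\varepsilon=1/(840(C_1+4))$.

For $L\ge1$ let $k=\lceil20sL/\psi(L)\rceil$. Since $\psi(L)\le L$, we have $k\le21sL/\psi(L)$. Thus $\theta=20kr$ satisfies $\theta\le420\varepsilon L/\psi(L)\le L/(2\psi(L))$. Put $W=h_{i+1}\cdots h_{i+k}$. H\"older's inequality with $k$ factors, \eqref{eq:lam} and \eqref{eq:g} give
\[
\E W^{20}\le e^{C_1\theta}\max_j\E e^{\theta g_j}\le e^{(C_1+4)\theta\psi(L)}\le e^{2L}.
\]
Hence $\E[W^2;\,W>e^L]\le e^{-18L}\,\E W^{20}\le e^{-16L}$. Split \eqref{eq:R1} according to whether $W\le e^L$, and apply \eqref{eq:tailmix} to $G=u_{i+k}$:
\[
\E(u_i-e^{2L})_+\le e^L\,\E(\E_iu_{i+k}-e^L)_++\E[Wu_{i+k};\,W>e^L]\le7e^{-19L}+7e^{-8L}.
\]
So $\E(u_i-t)_+\le14\,t^{-4}$ for $t\ge e^2$. For smaller $t$ we use $\E u_i=1$. This closes the induction:
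\[
\E u_i^4=12\int_0^\infty t^2\,\E(u_i-t)_+\,dt\le4e^6+168e^{-2}<7^4 .
\]

\emph{Step 3: summation.} By \eqref{eq:mom} and \eqref{eq:lam}, $\|h_j-1\|_4\le Cb_j$. Step 2 then gives $\|Y_j\|_2\le Cb_j$. By interpolation and \eqref{eq:L1},
\[
\|\E_iY_{i+k}\|_{4/3}\le\|\E_iY_{i+k}\|_1^{1/2}\,\|Y_{i+k}\|_2^{1/2}\le Cb_{i+k}e^{-k/(2s)} .
\]
Using \eqref{eq:R2}, \eqref{eq:mom} and H\"older's inequality, we obtain
\[
\lambda_i\le\E[e^{F_i}-1]+\E[(e^{F_i}-1)(u_i-1)]\le\E F_i+Cb_i^2+C\sum_{k\ge1}b_ib_{i+k}e^{-k/(2s)} .
\]
So $\sum_i(\lambda_i-\E F_i)\le Cs\sum_ib_i^2$. Together with \eqref{eq:R3} and \eqref{eq:red}, this gives $\log\E e^{S_n}\le Cs\sum_jM_j^2$. \qed

\subsection{Proof of Theorem~\ref{thm:hyp}}\label{app:hyp}

Let $m=\hyp<\infty$. If $G$ is a function of $X_i$ and $G'$ is a function of $X_{i+m}$, then $\|G\,\E_iG'\|_2\le\|G\|_4\|G'\|_2$. By backward induction, $\E\prod_lG_l\le\prod_l\|G_l\|_4$ for nonnegative functions $G_l$ of $X_{i+lm}$. H\"older's inequality over the $m$ residue classes now gives, for centered $f_j$,
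\[
\E e^{S_n}\le\prod_{j<n}\big(\E e^{4mf_j}\big)^{1/(4m)}\le\exp\Big(2m\sum_{j<n}\sigma_j^2\Big).
\]
Thus $\Hsg\le4\hyp$.

Conversely, assume $\Hsg<\infty$ and take $\psi(L)=\max(1,L)$. A centered $f$ of stretch $M>0$ satisfies $\E e^{f^2/(2M^2)}\le e^2$ by \eqref{eq:g}. Hence $\E e^{\theta f}\le e^2e^{\theta^2M^2/2}$, and $f$ is $CM$-sub-Gaussian by Lemma~\ref{lem:pref}. So $H_\psi\le C\Hsg$, and Theorem~\ref{thm:tail} gives $s:=\tau_\psi\le C\Hsg$.

Let $m\ge8s$, and let $Y$ be a centered function of $X_{i+m}$ with $\|Y\|_2=1$. Apply \eqref{eq:tailmix} to $G=|Y|+1-\E|Y|$, which satisfies $G\ge|Y|$, $\E G=1$ and $\|G\|_2\le2$. We get $\E(|\E_iY|-t)_+\le2t^{-8}$ for $t\ge e$. Therefore
\[
\E|\E_iY|^8=56\int_0^\infty t^6\,\E(|\E_iY|-t)_+\,dt\le C .
\]
By interpolation and \eqref{eq:L1},
\[
\|\E_iY\|_4\le\|\E_iY\|_1^{1/7}\|\E_iY\|_8^{6/7}\le Ce^{-m/(7s)} .
\]
Choose $m\le Cs$ so that the right side is at most $1/2$.

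The last step is the classical argument of \citet{Gli}. Write an arbitrary square-integrable function of $X_{i+m}$ as $c+Y$, with $c$ constant and $Y$ centered. Put $w=\E_iY$, so that $\E w=0$ and $\|w\|_4\le\|Y\|_2/2$. Since $4cw^3\le2c^2w^2+2w^4$,
\[
\E(c+w)^4\le c^4+8c^2\E w^2+3\E w^4\le(c^2+\|Y\|_2^2)^2=\|c+Y\|_2^4 .
\]
Hence $\hyp\le m\le C\Hsg$. \qed

\end{document}
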